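# Tracking a Distance Metric Without Norm Bounds: Optimal Dynamic Regret Under Distortion Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing regret bounds for tracking a Mahalanobis metric from similarity constraints depend on Euclidean norms of the data, of the metric, and of its changes. They deteriorate when Euclidean distance is a poor guide, which is when metric learning is needed. Here we measure drift by *distortion*, the logarithm of the largest factor by which a squared distance changes. We present ELSA, a deterministic polynomial-time algorithm whose hinge-loss regret, at a fixed margin, is $O(\sqrt{nT(1+P)})$ against every sequence of metrics on $\mathbb R^n$ with total distortion $P$. No bound on the data, the metrics or their condition numbers is assumed. The labels are arbitrary, and the amount and timing of the drift are unknown. A strongly adaptive version of the bound holds on all subintervals at once. We prove a matching lower bound, so the rate is minimax optimal up to a constant factor. In particular, a unit of distortion costs $n$ degrees of freedom, although the metric has order $n^2$ parameters.

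## 1 Introduction

Nearest neighbor classification, clustering and retrieval all rest on a choice of distance. When features are badly scaled, correlated or irrelevant, one can learn a Mahalanobis distance from pairs labeled similar or dissimilar. Greenewald, Kelley and Hero [1] introduced the problem of tracking such a distance while it changes at an unknown and varying rate.

The known guarantees for this problem are tied to the coordinates in which the data arrive. They grow with the largest squared Euclidean length of a pair times the largest norm of the metric. A linear change of coordinates can make this product arbitrarily large without changing any distance or label. Preprocessing does not remove the difficulty, because a drifting metric can move far from every fixed coordinate system.

This paper determines the cost of tracking when drift is measured by its effect on distances. A change of metric has distortion $\delta$ if it multiplies every squared distance by a factor between $e^{-\delta}$ and $e^{\delta}$. Our algorithm, the Envelope LogDet Strongly Adaptive learner (ELSA), has regret
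$$O\big(\mu\sqrt{nT(1+P)}\big),$$
where $P$ is the total distortion and $1/\mu$ is the relative margin. The coordinates enter only through one logarithmic start-up term in $P$. The dependence on $n$, $T$ and $P$ is optimal, and so is the dependence on $\mu$ when $\mu=O(\sqrt n)$.

The algorithm learns its own moving coordinate system, an ellipsoid that encloses recent similar pairs. The ellipsoid must shrink at least as fast as the true metric stretches, but whatever it forgets must be relearned. Any single rate of shrinkage is therefore either wasteful or too slow during bursts of drift. We use a recursion in which fast learners borrow the ellipsoid of a slower learner for the duration of a burst. The costs of the levels form a convergent series, which is why no logarithmic factor is lost.

### 1.1 Related Work

COMID-SADL [1] and its successor RICE-OCELAD [2] combine mirror descent metric learners [3] using the strongly adaptive scheme of [4]. Their regret on an interval $I$ is linear in the Frobenius path length $P_F$. General online convex optimization has since improved this [5, 6]. The best known worst-case bound on $I=[q,s]$ has the form $O\big(G\sqrt{(D_F^2+D_FP_F)|I|\log s}\big)$; see [7]. For metric learning, $G$ is the largest squared length of a pair and $D_F$ is the Frobenius diameter of the set of metrics. Methods for unbounded domains [8] need not know $D_F$, but their bounds still contain the gradient norms and the largest comparator norm.

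Scale-invariant online learners [9, 10] remove the dependence on coordinates for a *fixed* linear predictor. Applied to metric learning, they work in dimension $n(n+1)/2$. Dynamic regret on manifolds, including positive definite matrices, is studied in [11] for geodesically convex losses on sets of bounded diameter. Neither assumption holds here. In particular, the loss of a dissimilar pair is bounded and nonconstant along complete geodesics, so it is not geodesically convex.

Our construction uses several known ideas. LogDet updates for metric learning appear in [12, 13]. The shifted regularizer $-\log\det(M+\epsilon\,\mathrm{Id})$ is analyzed in [14, 15], where it gives static regret of order $\sqrt{nT}$ on fixed bounded domains. Our base learner is a version of this with a moving, data-dependent shift. Our ellipsoid update and its trace–determinant analysis are adapted from streaming ellipsoid approximation [16, 17], and whitening by similar pairs goes back to [18]. We aggregate by tree weighting [19, 20] and isolate bursts by a Calderón–Zygmund stopping rule. Corollary 3 uses the reduction of [21]. The bipartite blocks in our lower bound are familiar from lower bounds for sketching [22].

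Section 2 states the problem, Section 3 gives the base learner, and Section 4 gives ELSA. Section 5 states the main theorem. Section 6 gives lower bounds and consequences for classification, and Section 7 concludes. The proofs are in Sections 8–11.

## 2 Problem Formulation

At each time $t=1,2,\dots$ the learner announces a pseudometric $\hat d_t$ on $\mathbb R^n$. It then receives a constraint $(x_t,z_t,y_t)$, where $y_t=+1$ means similar and $y_t=-1$ means dissimilar. The constraints are arbitrary. Write $u_t=x_t-z_t$, and for $M\succeq0$ write $d_M^2(x,z)=(x-z)^TM(x-z)$.

Fix a threshold $\mu\ge2$. As in [1, 3], the margin constraints are
$$d^2(x_t,z_t)\le\mu-1\ \text{ if }y_t=+1,\qquad d^2(x_t,z_t)\ge\mu+1\ \text{ if }y_t=-1, \tag{1}$$
and violations are charged the hinge loss
$$f_t(d)=\big(1-y_t(\mu-d^2(x_t,z_t))\big)_+ .$$
We use no regularizer.

The distortion between $A,B\succ0$ is Thompson's metric [23],
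$$\Delta(A,B)=\min\{\delta\ge0:\ e^{-\delta}A\preceq B\preceq e^{\delta}A\}.$$
To cover singular metrics too, we allow a fixed matrix to be added before distortion is measured. Let $\mathbf w=\{M_t\}$ be a sequence of positive semidefinite matrices and let $I=[q,s]$. Call $E\succeq0$ a *floor* if $M_t+E\succ0$ on $I$ and $u_t^TEu_t\le\mu+1$ for every similar pair in $I$. The *total distortion* is
$$P_{\mathbf w}(I)=\inf_{E}\Big\{\Delta(\mathrm{Id},M_q+E)+\sum_{t=q+1}^s\Delta(M_{t-1}+E,\,M_t+E)\Big\}, \tag{2}$$
where the infimum is over floors. For positive definite sequences one may take $E=0$. The floor does not enter the comparator's loss and is not given to the learner.

Under a change of coordinates $u\mapsto Au$, the losses and the sum in (2) are unchanged. The first term changes by at most $\Delta(\mathrm{Id},A^TA)$.

The comparators are Mahalanobis metrics, but $\hat d_t$ need not be one. Section 6.1 shows why this freedom is needed.

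## 3 Capped LogDet Update

We first normalize. Put $a_t=u_t/\sqrt{\mu+1}$ and $\theta=\frac{\mu-1}{\mu+1}\in[\frac13,1)$, and define
$$h_t(p)=(p-\theta)_+\ \text{ if }y_t=+1,\qquad h_t(p)=(1-p)_+\ \text{ if }y_t=-1 .$$
Then $f_t(d_{M_t})=(\mu+1)h_t(m_t)$, where $m_t=a_t^TM_ta_t$.

A *predictor* is a function $p:\mathbb R^n\to[0,1]$ such that $\sqrt{p(x-z)}$ is a pseudometric. It defines
$$\hat d^2(x,z)=(\mu+1)\,p\big((x-z)/\sqrt{\mu+1}\big),$$
whose loss is $(\mu+1)h_t(p(a_t))$. Note that $h_t(p(a_t))\in[0,1]$. By Minkowski's inequality, convex combinations of predictors are predictors. The *blank* constraint $(a,y)=(0,+1)$ gives zero loss to every predictor and every comparator.

**The envelope.** We maintain a matrix $B_t\succ0$ and write $\beta_t=a_t^TB_t^{-1}a_t$. Round $t$ is an *expansion* if $y_t=+1$ and $\beta_t>1$. Given a step size $\omega$, set
$$B_t^+=B_t+\omega\,a_ta_t^T/\beta_t\ \text{ at an expansion},\qquad B_t^+=B_t\ \text{ otherwise}. \tag{3}$$
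An expansion multiplies the determinant by exactly $1+\omega$. The *filtered stream* is obtained by replacing each expansion by a blank. All its similar pairs satisfy $\beta_t\le1$.

**The block learner.** This learner runs on the filtered stream, on a block of rounds in which $B_t$ is nondecreasing. It keeps a matrix $0\prec X_t\preceq B_t$, starting from $X_t=B_t$, and outputs
$$p_t(a)=\min\Big\{1,\ \max\big\{a^T(X_t^{-1}-B_t^{-1})a,\ \tfrac13a^TB_t^{-1}a\big\}\Big\}.$$
The square root is a truncated norm, so $p_t$ is a predictor. With $v_t=a_t^T(X_t^{-1}-B_t^{-1})a_t$, define
$$g_t=\begin{cases}0&\text{if }h_t(p_t(a_t))=0,\\ -1&\text{if }h_t(p_t(a_t))>0\text{ and }y_t=-1,\\ 1/\max\{1,v_t\}&\text{if }h_t(p_t(a_t))>0\text{ and }y_t=+1.\end{cases}$$
For a learning rate $\eta\le1/8$, the update is
$$X_t'=X_t+\eta g_ta_ta_t^T,\qquad X_{t+1}=B_t^{1/2}\min\{B_t^{-1/2}X_t'B_t^{-1/2},\,1\}\,B_t^{1/2}, \tag{4}$$
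where the minimum is applied to each eigenvalue. Thus $X_{t+1}\preceq X_t'$ and $X_{t+1}\preceq B_t$.

## 4 ELSA

A *dyadic interval* has the form $[j2^r,(j+1)2^r-1]$ with $j\ge1$ and $r\ge0$. Those with $j=1$ are called *epochs*. Given a power of two $H_0$, define
$$c_0=0,\qquad c_{k+1}=\lfloor 3c_k/2\rfloor+2,\qquad H_k=4^{-c_k}H_0,\qquad \eta_k=\sqrt{n/H_k}=2^{c_k}\eta_0 .$$

**Algorithm 1: TRACK$(k,J,B_{\rm in})$,** for a dyadic interval $J$ with $|J|\ge H_k$.

1. If $\eta_k>1/8$, output the zero predictor throughout $J$. Otherwise put $H=H_k$, $\eta=\eta_k$ and $\omega=\eta/120$, and divide $J$ into blocks of length $H$.
2. Start the envelope at $B_{\rm in}$. Set $B_{t+1}=e^{-3}B_t^+$ if $t$ ends a block, and $B_{t+1}=B_t^+$ otherwise.
3. On each block, run a new block learner on the filtered stream.
4. On each dyadic $Q\subseteq J$ with $|Q|\ge H$, run the *child* TRACK$(k+1,Q,e^{-2|Q|/H}B_{\min Q})$ on the filtered stream.
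5. Output the average of the predictors of all *plans*, defined next. Each plan is weighted by its prior times $\exp(-\eta\cdot\text{its past }h\text{-loss on the filtered stream})$.

A plan partitions $J$ into dyadic intervals and follows one learner on each. Its prior is generated by fair coins, starting at $Q=J$. On heads, the plan follows the child on $Q$. On tails, it follows the block learner if $|Q|=H$, and otherwise splits $Q$ and recurses on both halves.

Step 5 is computed by tree weighting [19, 20]. Let $L_Q$ be the loss so far of the child on $Q$. The total weight of the plans for $Q$ satisfies
$$W(Q)=\tfrac12e^{-\eta L_Q}+\tfrac12W(Q_{\rm left})W(Q_{\rm right}).$$
When $|Q|=H$, the product is replaced by the block learner's exponential weight. Only the intervals containing $t$ are updated at time $t$.

At the top level we use the multiplicative weight rule of [1, 4] with a different tuning. Suppose expert $i$ is active on an interval $J_i$, has prior $\pi_i\in(0,1)$, and suffers losses $\ell_t(i)\in[0,1]$. Put $\epsilon_i=\min\{1/2,\sqrt{\log(1/\pi_i)/|J_i|}\}$ and start from $V_i=\pi_i$. At time $t$, give the active experts weights proportional to $\epsilon_iV_i$, let $\bar\ell_t$ be their weighted average loss, and update
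$$V_i\leftarrow V_i\big(1+\epsilon_i(\bar\ell_t-\ell_t(i))\big)\quad\text{for every active }i. \tag{5}$$

**Algorithm 2: ELSA.** In each epoch $\Omega$:

1. For every dyadic $J\subseteq\Omega$ and every $K\in\{1,2,4,\dots,|J|\}$, run the expert $\mathcal A(J,K)=\text{TRACK}(0,J,e^{-K}\mathrm{Id})$ with $H_0=|J|/K$.
2. Give it prior $\frac1{4K}(|J|/|\Omega|)^2$.
3. Output the weighted average of the active experts' predictors, and update by (5) using the losses $h_t$.

The only inputs are $n$ and $\mu$.

## 5 Strongly Adaptive Dynamic Regret

The dynamic regret on $I$ against $\mathbf w=\{M_t\}$ is
$$R_{\mathbf w}(I)=\sum_{t\in I}f_t(\hat d_t)-\sum_{t\in I}f_t(d_{M_t}).$$

**Theorem 1 (Regret under distortion drift).** *There is an absolute constant $C$ such that, for every sequence of constraints, every sequence $\mathbf w$ of positive semidefinite matrices, and every interval $I=[q,s]$, ELSA satisfies*
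$$R_{\mathbf w}(I)\le C\mu\sqrt{|I|\Big(n\big(1+P_{\mathbf w}(I)\big)+\log\frac{s}{|I|}\Big)} .$$
*In particular, $R_{\mathbf w}([1,T])\le C\mu\sqrt{nT(1+P_{\mathbf w}([1,T]))}$. Round $t$ takes $(\log t)^{O(\log\log t)}=t^{o(1)}$ products, inversions and eigendecompositions of $n\times n$ matrices.*

For an example, take $M_t=\mathrm{diag}(e^{t/\sqrt T},e^{-t/\sqrt T})$, with pairs alternating between the axes and $u_t^TM_tu_t$ of order $\mu$. Theorem 1 gives regret $O(\mu T^{3/4})$. In every fixed coordinate system,
$$\max_\tau\|u_\tau\|^2\cdot\max_t\|M_t\|\ \ge\ \max_{\tau,t}u_\tau^TM_tu_\tau=e^{\Omega(\sqrt T)},$$
so the norm-based bounds of [1, 2, 5–8] are vacuous. Here and below, the norm of a matrix is its spectral norm.

The theorem also applies to the bounded setting of [1], including rotating low-rank metrics.

**Corollary 1.** *If $\|M_q\|\le c$ and the similar pairs in $I$ satisfy $\|u_t\|^2\le(\mu+1)\lambda$, then*
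$$P_{\mathbf w}(I)\le\log(c+\lambda+1/\lambda)+\sum_{t=q+1}^s\log\big(1+\lambda\|M_t-M_{t-1}\|\big).$$

The norms, which multiply the earlier bounds, now appear inside logarithms. A discrete switch costs only the logarithm of its size. The earlier bounds can still be smaller for short pairs and metrics of small Frobenius norm, where they do not depend on $n$.

## 6 Results

### 6.1 Optimality

**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ such that the following hold for $n\ge2$, $\mu\ge2$, $P\ge4$ and $T\ge1$. The learner may be randomized and may see each pair before predicting.*

*(a) For some constraint sequence and some $\mathbf w$ with $P_{\mathbf w}([1,T])\le P$, the expected regret is at least*
$$c\min\Big\{T,\ \sqrt{\min\{\mu^2,n\}\,nPT}\Big\}.$$

*(b) With the further requirement that $\mathbf w$ be constant, the lower bound $c\min\{T,\sqrt{nPT}\}$ holds.*

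*(c) Every online classifier of pairs makes at least $c\min\{\mu^2,n\}\,nP$ expected mistakes on some sequence for which (1) is satisfied by a comparator of total distortion at most $P$.*

Predicting squared distance $\mu$ for all distinct points has regret at most $T$. Hence, for $\mu\le2\sqrt n$, the minimax regret is
$$\Theta\big(\min\{T,\ \mu\sqrt{nPT}\}\big).$$
For fixed $\mu$ this holds in every dimension $n\ge2$. Part (b) shows that the start-up term in (2) cannot be dropped.

A deterministic learner that must output matrices $\hat M_t$ cannot satisfy Theorem 1. While $\|\hat M_t\|<1/2$, present dissimilar pairs with $\|u_t\|^2=\mu+1$ and take $M_t=\mathrm{Id}$. The first time $\|\hat M_t\|\ge1/2$, present a similar pair along its top eigenvector with $\|u_t\|^2=4\mu T$. Switch the comparator to $\mathrm{Id}/(4\mu T)$ at that round and finish with blanks. The comparator has zero loss and total distortion at most $\log(4\mu T)$, while the learner loses at least $\mu T/2$.

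### 6.2 Classifying Pairs

Predict "similar" when $\hat d_t^2(x_t,z_t)\le\mu$, and pass a constraint to ELSA only after a mistake. Write $P=P_{\mathbf w}([1,T])$.

**Corollary 2 (Mistake bound).** *For every $\mathbf w$ with total hinge loss $L$, this classifier makes at most*
$$L+C\mu\sqrt{Ln(1+P)}+C^2\mu^2n(1+P)$$
*mistakes.*

For $L=0$ and $\mu\le2\sqrt n$, this matches Theorem 2(c). If computation is unrestricted, the comparator can be charged only one unit per violated constraint.

**Corollary 3 (0-1 loss).** *For each $T\ge2$ there is a randomized classifier such that, for every $\mathbf w$, its expected number of mistakes exceeds the number of rounds in which $d_{M_t}$ violates (1) by at most $O\big(\mu\sqrt{nT(1+P)\log T}\big)$.*

## 7 Conclusion and Future Work

A drifting Mahalanobis metric can be tracked in polynomial time, at the minimax rate, with no bound on its scale or conditioning. At a fixed margin, the rate depends only on the horizon, the dimension and the total distortion.

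The optimal dependence on $\mu$ for $\mu\gg\sqrt n$ remains open. We treated the threshold as given. Our constants are large and we report no experiments, so a lighter version of the recursion would be useful. The classifier in Corollary 3 takes exponential time.

## 8 Regret of the Ensemble

**Lemma 1.** *If $\sum_i\pi_i\le1$, rule (5) satisfies, for every expert $i$,*
$$\sum_{t\in J_i}\big(\bar\ell_t-\ell_t(i)\big)\le2\sqrt{|J_i|\log(1/\pi_i)}.$$

*Proof.* Write $r_t(i)=\bar\ell_t-\ell_t(i)\in[-1,1]$. The sum of $\epsilon_iV_ir_t(i)$ over active experts is zero. Hence $\sum_iV_i$ is constant, and $V_i\le1$ at all times. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\epsilon_i\sum_{t\in J_i}r_t(i)-\epsilon_i^2|J_i|\le\log(1/\pi_i).$$
If $\epsilon_i<1/2$, this is the claim. Otherwise $\log(1/\pi_i)\ge|J_i|/4$, and the trivial bound $|J_i|$ suffices. ∎

For Step 5 of Algorithm 1 we use the standard bound for exponential weights [24, Chapter 2]. Over $T$ rounds with losses in $[0,1]$, prior $\pi$ and rate $\eta$, the cumulative weighted average loss exceeds the loss of expert $i$ by at most
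$$\log(1/\pi_i)/\eta+\eta T/8. \tag{6}$$
Because $h_t$ is convex, both bounds also apply to the loss of the averaged predictor.

## 9 Dynamic Regret of TRACK

In this section, regret is measured with the normalized losses $h_t$. Fix a dyadic interval $J$, a stream on $J$, a comparator and a floor $E$. Put
$$N_t=M_t+E,\qquad \nu_t=a_t^TN_ta_t .$$
Then $\nu_t\le m_t+1$ on similar rounds. Let $\delta_t=\Delta(N_{t-1},N_t)$ when $t-1$ and $t$ both lie in $J$, and let $\delta_t=0$ for all other integers $t$. Write $\delta(Q)=\sum_{t\in Q}\delta_t$.

We first bound the block learner.

**Lemma 2.** *Let $Q=[q,s]\subseteq J$, $\eta\le1/8$ and $0\prec B_q\preceq\dots\preceq B_s$. Suppose $\beta_t\le1$ on the similar rounds of $Q$. Then the block learner has regret at most*
$$16\eta|Q|+\frac1\eta\Big(\log\frac{\det B_s}{\det B_q}+\big(1+\delta(Q)\big)\max_{t\in Q}\operatorname{tr}(N_tB_t)\Big).$$

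*Proof.* Let $\alpha_t=a_t^TX_t^{-1}a_t=v_t+\beta_t$ and $p=p_t(a_t)$. We claim that
$$h_t(p)-h_t(m_t)\le g_t(v_t-m_t),\qquad |g_t|\alpha_t\le4. \tag{7}$$
There are three cases.

- If $g_t=0$, then $h_t(p)=0$ and (7) is clear.
- If $g_t=-1$, then $p<1$, so $v_t<1$ and $\beta_t<3$. Also $h_t(p)\le1-v_t$ and $h_t(m_t)\ge1-m_t$.
- If $g_t>0$, then $p>\theta\ge\beta_t/3$, so $p=\min\{1,v_t\}=g_tv_t$. Hence $h_t(p)-h_t(m_t)\le g_tv_t-m_t\le g_t(v_t-m_t)$, and $g_t\alpha_t\le2$.

In particular $\eta|g_t|\alpha_t\le1/2$, so (4) preserves positive definiteness.

Define
$$\Phi(X,B)=\operatorname{tr}(B^{-1}X)-\log\det(B^{-1}X)-n.$$
This is the sum of $x-1-\log x\ge0$ over the eigenvalues $x$ of $B^{-1}X$, and $\Phi(X_q,B_q)=0$. The rank-one step changes it by
$$\eta g_t\beta_t-\log(1+\eta g_t\alpha_t)\le-\eta g_tv_t+16\eta^2 .$$
Capping the eigenvalues at $1$ does not increase it. Replacing $B_t$ by $B_{t+1}\succeq B_t$ increases it by at most $\log(\det B_{t+1}/\det B_t)$. Summing gives
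$$\eta\sum_{t\in Q}g_tv_t\le16\eta^2|Q|+\log\frac{\det B_s}{\det B_q}. \tag{8}$$

For the comparator, $\eta g_tm_t=\operatorname{tr}(M_t(X_t'-X_t))\ge\operatorname{tr}(M_t(X_{t+1}-X_t))$. Summation by parts gives
$$-\eta\sum_{t\in Q}g_tm_t\le\operatorname{tr}(M_qX_q)+\sum_{t=q+1}^s\operatorname{tr}\big((M_t-M_{t-1})X_t\big).$$
We have $M_q\preceq N_q$, $0\prec X_t\preceq B_t$, and
$$M_t-M_{t-1}=N_t-N_{t-1}\preceq(1-e^{-\delta_t})N_t\preceq\delta_tN_t.$$
So $-\eta\sum_{t\in Q}g_tm_t\le(1+\delta(Q))\max_{t\in Q}\operatorname{tr}(N_tB_t)$. Add this to (8) and use (7). ∎

The next theorem is the main step. Put $\zeta_k=\sum_{j\ge k}\eta_{j+1}/\eta_j^2$. From $c_j+2\le c_{j+1}\le\frac32c_j+2$ we get
$$\eta_{k+1}\ge4\eta_k,\qquad \zeta_0\le\frac4{\eta_0}\sum_{j\ge0}2^{-c_j/2}\le\frac8{\eta_0}. \tag{9}$$

**Theorem 3.** *Suppose $H_k\le|J|$ and $D:=\delta(J)\le|J|/H_k$. Let $U\succeq B_{\rm in}\succ0$ satisfy $a_t^TU^{-1}a_t\le1+\nu_t$ on all similar rounds. Put*
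$$Z=\operatorname{tr}(N_{\min J}B_{\rm in}),\qquad G=\log\frac{\det U}{\det B_{\rm in}} .$$
*Then TRACK$(k,J,B_{\rm in})$ has regret at most*
$$3100\,\eta_k|J|+\frac{60Z+1200G}{\eta_k}+12400\,nD\zeta_k .$$

*Proof.* We use downward induction on $k$, for all intervals and streams simultaneously. If $\eta_k>1/8$, the regret is at most $|J|\le8\eta_k|J|$, and the other terms are nonnegative.

Otherwise let $H,\eta,\omega$ be as in Algorithm 1. Number the blocks $0,\dots,K-1$, where $K=|J|/H$. Note that $nK/\eta=\eta|J|$. Let $\kappa$ be the number of expansions and let $S$ be the sum of $\nu_t$ over them.

At an expansion the learner loses at most $1-\theta$ and the comparator loses at least $m_t-\theta$. The difference is at most $2-\nu_t$, so
$$\text{the regret on expansions is at most }2\kappa-S. \tag{10}$$
The term $-S$ will pay for similar pairs that are long in the comparator's metric. The remaining regret equals the regret on the filtered stream.

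**Step 1: counting expansions.** Let $B_{\rm end}=B^+_{\max J}$ and $F=U^{-1}/16$. Tracking determinants gives
$$\log\det(FB_{\rm end})=-n\log16-G+\kappa\log(1+\omega)-3n(K-1).$$
Also $B_{\rm end}\preceq B_{\rm in}+\omega\sum a_ta_t^T$, where the sum is over expansions. Therefore
$$\log\det(FB_{\rm end})\le\operatorname{tr}(FB_{\rm end})-n\le\omega(\kappa+S)/16 .$$
Since $\log16<3$ and $\log(1+\omega)\ge15\omega/16$, we obtain $\frac78\omega\kappa\le G+3nK+\omega S/16$. With $\omega=\eta/120$, this implies
$$\kappa\le240\,G/\eta+480\,\eta|J|+S/14. \tag{11}$$

**Step 2: choosing a plan.** For a dyadic $Q\subseteq J$ with $|Q|\ge H$, let $Q^{\leftarrow}$ consist of $Q$ and the $|Q|$ integers before it. Call $Q$ *fast* if $\delta(Q^\leftarrow)>|Q|/H$. By hypothesis, $J$ is not fast.

The *pieces* of our plan are the maximal fast intervals and the remaining blocks. The plan follows the child on each fast piece. It follows the block learner on each remaining block, which we call *slow*. The plan has prior at least $2^{-2K}$. By (6), the regret of TRACK to this plan on the filtered stream is at most
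$$2K\log2/\eta+\eta|J|/8\le2\eta|J|. \tag{12}$$

We need two properties of the pieces. First, among the intervals $Q^\leftarrow$ of the fast pieces, choose a minimal subfamily with the same union. It covers each integer at most twice, and each member has length less than $2H\delta(Q^\leftarrow)$. Hence
$$\sum_{\text{fast pieces }Q}|Q|\le4HD. \tag{13}$$

Second, suppose a piece $Q$ consists of blocks $b,\dots,b+\ell-1$, and let $0\le j\le b$. Then
$$\delta(\text{blocks }j,\dots,b+\ell-1)\le2\max\{\ell,\,b-j\}. \tag{14}$$
If $Q=J$, this follows from $D\le K$. Otherwise let $Q'\subseteq J$ be the smallest dyadic interval that strictly contains $Q$ and has at least $b-j$ blocks. It has at most $2\max\{\ell,b-j\}$ blocks, and it is not fast. Since $Q'^{\leftarrow}$ contains the blocks in (14), the claim follows.

**Step 3: the size of the envelope.** Let $\sigma_j$ be $\omega$ times the sum of $\nu_t$ over the expansions in block $j$, with $Z$ added when $j=0$. Thus $\sum_j\sigma_j=Z+\omega S$.

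For a piece $Q$ with first block $b$ and $\ell_Q$ blocks, let $z_Q$ be the maximum of $\operatorname{tr}(N_tB_t)$ over block $b$. Fix $t$ in block $b$. A contribution made to the envelope in block $j$ has by then been multiplied by $e^{-3(b-j)}$. By (14), $N_t\preceq e^{2\ell_Q+2(b-j)}N_\tau$ for every $\tau\le t$ in block $j$. Therefore
$$z_Q\le e^{2\ell_Q}\sum_{j\le b}e^{-(b-j)}\sigma_j.$$
Distinct pieces have distinct first blocks, so
$$\sum_{\text{pieces }Q}e^{-2\ell_Q}z_Q\le2(Z+\omega S). \tag{15}$$

**Step 4: slow pieces.** A slow piece has $\ell_Q=1$ and $\delta(Q)\le1$. Each expansion adds at most $\omega$ to $\log\det B_t$. By Lemma 2, (15) and $4e^2<30$, the total regret on slow pieces is at most
$$16\eta|J|+\frac{\omega\kappa+30(Z+\omega S)}{\eta}. \tag{16}$$

**Step 5: fast pieces.** Let $Q$ be a fast piece with $\ell$ blocks and $\kappa_Q$ expansions. We check the hypotheses of the theorem for its child, marking the child's quantities with primes.

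By (14), $D'\le2\ell\le|Q|/H_{k+1}$. Take
$$U'=e^{3(\ell-1)}B^+_{\max Q}.$$
The envelope only grows, except at the $\ell-1$ block boundaries inside $Q$. Hence $B_t\preceq U'$ throughout $Q$. It follows that $U'\succeq B'_{\rm in}$, and that $a_t^TU'^{-1}a_t\le1$ on the similar rounds of the filtered stream.

We also have $\det U'=(1+\omega)^{\kappa_Q}\det B_{\min Q}$ and $B'_{\rm in}=e^{-2\ell}B_{\min Q}$. Thus
$$Z'\le e^{-2\ell}z_Q,\qquad G'\le\omega\kappa_Q+2n\ell .$$

Apply the induction hypothesis and sum over the fast pieces. By (9), (13) and (15), their total regret is at most
$$3100\,\eta_{k+1}\cdot4HD+\frac{120(Z+\omega S)+1200(\omega\kappa+2nK)}{4\eta}+12400\,nD\zeta_{k+1}.$$
Since $H=n/\eta_k^2$, this equals
$$12400\,nD\zeta_k+600\,\eta|J|+\frac{300\,\omega\kappa+30(Z+\omega S)}\eta. \tag{17}$$

**Step 6: summing.** Add (10), (12), (16) and (17), and substitute $\omega=\eta/120$. The regret is at most
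$$5\kappa-\frac S2+618\,\eta|J|+\frac{60Z}\eta+12400\,nD\zeta_k .$$
By (11), $5\kappa\le1200\,G/\eta+2400\,\eta|J|+5S/14$. The resulting coefficient of $S$ is negative, and the theorem follows. ∎

**Corollary 4.** *If $K\le|J|$ is a power of two and $\Delta(\mathrm{Id},N_{\min J})+\delta(J)\le K$, then $\mathcal A(J,K)$ has regret at most $C_0\sqrt{nK|J|}$, where $C_0=1.1\cdot10^5$.*

*Proof.* On $J$ we have $e^{-K}\mathrm{Id}\preceq N_t\preceq e^K\mathrm{Id}$. Apply Theorem 3 with $k=0$ and $U=e^K\mathrm{Id}$. Then $Z\le n$, $G=2nK$, $D\le K$ and $\eta_0=\sqrt{nK/|J|}$. Now use (9). ∎

## 10 ELSA Bound

**Proof of Theorem 1.** Fix a floor on $I$ and let $P$ be the corresponding value in (2). Let $K$ be the least power of two that is at least $\max\{1,P\}$, so $K\le2(1+P)$.

Partition $I$ into its maximal dyadic subintervals. There are at most two of each length. By the triangle inequality for $\Delta$, each part $J$ satisfies $\Delta(\mathrm{Id},N_{\min J})+\delta(J)\le K$.

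If $K>|J|$, the normalized regret on $J$ is at most $|J|\le\sqrt{K|J|}$. Otherwise $\mathcal A(J,K)$ is an expert. The priors in its epoch $\Omega$ sum to at most $\frac14\cdot2\cdot2=1$, and $|\Omega|\le s$. Lemma 1 and Corollary 4 then bound the normalized regret on $J$ by
$$C_0\sqrt{nK|J|}+2\sqrt{|J|\big(\log(4K)+2\log(s/|J|)\big)} .$$

For each $i\ge0$, at most two parts have $2^{-i-1}|I|<|J|\le2^{-i}|I|$. For these, $\log(s/|J|)\le\log(s/|I|)+i+1$. Since $\sum_i2^{-i/2}\sqrt{i+1}$ converges, the total is
$$O\Big(\sqrt{|I|\big(nK+\log(s/|I|)\big)}\Big).$$
Multiply by $\mu+1$ and take the infimum over floors.

For the running time, $O(\log^2t)$ experts are active at time $t$. Each copy of TRACK has at most $1+\log_2t$ active children. Since $\eta_0\ge t^{-1/2}$ and $c_k\ge(3/2)^k$ for $k\ge1$, the recursion has depth $O(\log\log t)$. Each copy performs $O(\log t)$ matrix operations per round. ∎

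**Proof of Corollary 1.** Take $E=\mathrm{Id}/\lambda$. The eigenvalues of $N_q$ lie in $[1/\lambda,\,c+1/\lambda]$. Since $N_{t-1}\succeq\mathrm{Id}/\lambda$, we have $N_t\preceq(1+\lambda\|M_t-M_{t-1}\|)N_{t-1}$. The same holds with $N_t$ and $N_{t-1}$ exchanged. ∎

**Proof of Corollary 2.** Each mistake has $f_t(\hat d_t)\ge1$. Passing to a subsequence increases neither the comparator's loss nor its total distortion. If there are $m$ mistakes, Theorem 1 on that subsequence gives $m\le L+A\sqrt m$ with $A=C\mu\sqrt{n(1+P)}$. Hence $\sqrt m\le A+\sqrt L$, and $m\le L+A\sqrt L+A^2$. ∎

**Proof of Corollary 3.** Following [21], create one expert for each $\mathcal S\subseteq[1,T]$, with its own copy of the classifier of Corollary 2. Outside $\mathcal S$, the expert follows its copy and makes no update. On $\mathcal S$, it predicts the opposite label and updates the copy with that label.

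Let $\mathcal S^*$ be the set of mistakes the classifier makes when run only on the rounds in which $d_{M_t}$ satisfies (1). The expert $\mathcal S^*$ is correct on all those rounds, and $|\mathcal S^*|\le C^2\mu^2n(1+P)$. The priors $\pi_{\mathcal S}=T^{-|\mathcal S|}/e$ sum to at most one. Follow a random expert drawn with the weights of (5), using the 0-1 loss. Lemma 1 bounds the expected excess by $2\sqrt{T(1+|\mathcal S^*|\log T)}$. ∎

## 11 Lower Bounds

**Proof of Theorem 2.** We use random constraint sequences that do not depend on the learner. Averaging then yields a fixed sequence. The floor is always $E=0$.

*A common argument for (a) and (b).* Suppose $\Gamma$ vectors $u$, called questions, are each presented for $r$ consecutive rounds with independent fair labels, where $r$ is odd. For any prediction, the losses for the two labels sum to at least $2$. So the learner's expected loss is at least $1$ per round.

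Let $Y_i$ be the sum of the labels of question $i$, and put $\sigma_i=-\operatorname{sign}Y_i$. The signs $\sigma_i$ are independent and fair, and they are independent of the values $|Y_i|$. Also $\mathbb E|Y_i|\ge\sqrt{r/3}$, by Hölder's inequality and $\mathbb EY_i^4\le3r^2$.

If the comparator gives question $i$ squared length $\mu+\sigma_i\xi_i$ with $\xi_i\in[0,1]$, its loss on that question is $r-\xi_i|Y_i|$. We will arrange that
$$\mathbb E\big[\xi_i|Y_i|\big]\ge\tfrac15\,\mathbb E|Y_i|. \tag{18}$$
If $T\ge\Gamma$, take the largest odd $r\le T/\Gamma$ and pad with blanks. If $T<\Gamma$, take $r=1$ and present only the first $T$ questions. In both cases the expected regret is at least a constant times $\min\{T,\sqrt{\Gamma T}\}$.

*(a)* Let $k=\max\{1,\min\{\lfloor n/2\rfloor,\lfloor\mu^2/256\rfloor\}\}$. Call a $k\times k$ sign matrix $A$ *light* if $\|A\|\le\mu/2$. We claim that, with probability at least $1/2$, a uniform sign matrix and all its single-entry flips are light.

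This is trivial for $k=1$. Otherwise $\mu/2\ge8\sqrt k$. A standard Gaussian $k\times k$ matrix has expected norm at most $2\sqrt k$ [25]. Conditioning on its signs and applying Jensen's inequality gives $\mathbb E\|A\|\le\sqrt{2\pi k}\le3\sqrt k$. So $\|A\|\le6\sqrt k$ with probability at least $1/2$. A flip changes the norm by at most $2$, which proves the claim.

Form $\lfloor n/(2k)\rfloor$ disjoint groups of $2k$ coordinates, each split into two halves. Use $\lfloor P/2\rfloor$ phases. In each phase and group, ask the $k^2$ questions $u=\sqrt{\mu/2}\,(e_i+e_j)$, with $i$ in the first half and $j$ in the second. Let $A$ be the matrix of the resulting signs $\sigma$. During that phase, the comparator's diagonal block on the group is
$$\begin{pmatrix}\mathrm{Id}&A/\mu\\A^T/\mu&\mathrm{Id}\end{pmatrix}$$
if $A$ is light, and the identity otherwise. On unused coordinates it is the identity.

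The squared length of question $(i,j)$ is $\mu+A_{ij}\mathbf 1\{A\text{ light}\}$, so (18) holds. All eigenvalues lie in $[1/2,3/2]$, so each phase adds at most $\log3<2$ to the total distortion. Finally,
$$\Gamma=\lfloor P/2\rfloor\,\lfloor n/(2k)\rfloor\,k^2$$
is at least a constant times $\min\{\mu^2,n\}\,nP$.

*(b)* Let $L=\lfloor P/4\rfloor$. In each of $\lfloor n/2\rfloor$ disjoint coordinate planes, ask $L$ questions. With $\chi_j=\sum_{i\le j}\sigma_i4^{-i}$, question $j$ is
$$u=\big(\sqrt\mu-\chi_{j-1}4^{j-1}/\sqrt\mu,\ \ 4^{j-1}/\sqrt\mu\big).$$
It depends only on earlier labels. On this plane the comparator is the fixed quadratic form $(u_1+\chi_Lu_2)^2+16^{-L}u_2^2$. On an unused coordinate it is the identity.

We have $4^{j-1}(\chi_L-\chi_{j-1})=\sigma_j\rho$ for some $\rho\in[1/6,1/3]$. So question $j$ has squared length
$$\mu+2\sigma_j\rho+(\rho^2+16^{j-1-L})/\mu .$$
The last term lies in $[0,0.09]$. Hence $\xi_j\in[1/5,1]$ and (18) holds. The form has determinant $16^{-L}$ and trace at most $2$. Its distortion from the identity is therefore at most $\log(2\cdot16^L)\le P$. Here $\Gamma=L\lfloor n/2\rfloor$, which is at least a constant times $nP$.

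*(c)* Use the phases, groups and questions of (a). For each phase and group, draw a uniform sign matrix $A$ and go through its entries in order. Ask question $(i,j)$ once, with label $-A_{ij}$, provided that both values of this entry extend the entries already asked to a light matrix. Otherwise abandon the group for this phase.

The entries asked always extend to a light matrix. Using that matrix in the construction of (a) gives a comparator that satisfies (1) and has total distortion at most $P$. The decision to ask depends only on earlier labels, so each question asked causes a mistake with probability $1/2$. If $A$ and all its single-entry flips are light, all $k^2$ questions are asked. The expected number of mistakes is therefore at least $\Gamma/4$, with $\Gamma$ as in (a). ∎
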